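# Decay Rates with Parameter Preview in Indirect-adaptive MPC: Computable for Finite Model Sets, Uncomputable for Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect-adaptive model predictive control delays its parameter estimate by the horizon length, so the controller has an exact preview of its own prediction model. We study the best worst-case decay rate that preview allows for unconstrained polytopic linear systems with a known input matrix. Some horizon makes the value function an input-to-state stable Lyapunov function for every estimator if and only if this rate is below one. When the estimates take finitely many values, the rate is determined by periodic sequences and is computable from rational data. When they range over the polytope, the rates of rational systems are exactly the nonnegative right-computable numbers, already with two vertices, one input and a fixed, very large state dimension. Each such number is attained by a system whose rate is zero on every finite subset of the polytope. No algorithm separates rate zero from a large rate, and the horizon needed at rate zero has no computable bound.

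## I. Introduction

In the indirect-adaptive model predictive control (IAMPC) of Di Cairano [1], the system matrix is an unknown convex combination of known vertices, and the estimator is only required to output convex combination vectors. Each estimate enters at the end of the prediction horizon and is then shifted forward. The terminal cost comes from a parameter-dependent Lyapunov function [2], obtained from a linear matrix inequality (LMI) at the vertices. The value function is then an input-to-state stable (ISS) Lyapunov function with respect to the estimation error.

The LMI requires a stabilizing law that uses only the current parameter. Because of the delay, however, the controller also knows its future parameters. We ask how much this preview can achieve, and whether its limit can be found at design time, as infeasibility of the LMI can.

For finitely many modes, stabilization with look-ahead is characterized by LMI hierarchies [3], [4], and pathwise controllability is decidable [5], [6]. Stabilizability is decidable for systems with data losses [7]. For polytopic systems, certificates can exclude poly-quadratic designs [8]. Without inputs, the worst-case rate is the joint spectral radius. It is the same for a polytope and its vertices, and it is computable to any accuracy by the Berger–Wang formula [9], although its exact comparison with one is undecidable [10]. Other impossibility results concern switching chosen by the controller [11], [12], piecewise affine systems [13], and MPC with constraints [14].

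Here the dynamics are linear, there are no constraints, and the parameter is chosen adversarially from a set $\Omega$. Let $\rho(\Omega)$ be the best decay rate achievable with preview. Standard arguments show that $\rho(\Omega)<1$ is the exact replacement for the LMI (Theorem 1). Our contribution is the following dichotomy.

- For finite $\Omega$, a Berger–Wang formula holds with uncontrollable eigenvalues in place of eigenvalues. Hence $\rho(\Omega)$ is computable from rational data (Theorem 2).
- On the whole polytope, the rates of rational systems are exactly the nonnegative right-computable numbers, and no algorithm approximates them. Two vertices, one input and a fixed, very large dimension suffice. The systems can be chosen with rate zero on every finite $\Omega$ (Theorem 3).

Thus one rational system can have an uncomputable optimal rate, which is invisible to vertices, grids and periodic sequences. The characterization is modeled on that of Hochman and Meyerovitch for entropies of multidimensional shifts of finite type [15]. The proof borrows real-valued stacks from Moore [16], history recording from Bennett [17], and nested restarts from Hooper [18].

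Section II defines the rate, and Section III relates it to IAMPC. Sections IV and V treat finite sets and polytopes. Section VI gives two examples, and Section VII concludes.

*Notation:* $[x]_i$ is the $i$-th component of $x$, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean or induced norm. A polynomial is *multi-affine* if it has degree at most one in each variable. A real number is *computable* if an algorithm approximates it to any given accuracy. It is *right-computable* if an algorithm enumerates the rationals above it.

## II. Preliminaries and Problem Definition

We use the following standard consequence of the Krylov–Bogolyubov argument, the ergodic decomposition and Birkhoff's theorem [19].

**Result 1.** Let $\mathcal K$ be a compact metric space, $\mathcal R\subseteq\mathcal K^L$ closed, and $f:\mathcal K\to[-\infty,\infty)$ upper semicontinuous. Call a sequence *allowed* if every block of $L$ consecutive terms lies in $\mathcal R$. Suppose there are allowed sequences of lengths $T\to\infty$ on which $f$ sums to at least $bT-O(1)$, with $b\in\mathbb R$. Then the infinite allowed sequences carry an ergodic shift-invariant probability measure under which the averages of $f$ converge almost surely to a limit of at least $b$.

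Indeed, a weak limit of the empirical measures is invariant, is carried by allowed sequences, and has $\int f\ge b$. So does one of its ergodic components.

Consider the system

$$x(t+1)=A(\bar\xi)x(t)+Bu(t),\qquad A(\xi)=\sum_{i=1}^{\ell}[\xi]_iA_i,\tag{1}$$

where $x\in\mathbb R^n$ and $\bar\xi$ is an unknown point of the unit simplex $\Xi\subset\mathbb R^\ell$.

**Assumption 1.** The estimates $\xi(t)$ lie in a nonempty compact set $\Omega\subseteq\Xi$ and are otherwise arbitrary.

The case $\Omega=\Xi$ is the assumption of [1]. Let $Q,R,P_i>0$ and $\mathcal P(\xi)=\sum_i[\xi]_iP_i$. At time $t$, the unconstrained IAMPC sets $\xi_k=\xi(t-N+k)$ and $x_0=x(t)$, and applies the first optimal input $u_0^*$ of

$$V_{\xi_0\dots\xi_N}(x_0)=\min_{u_0,\dots,u_{N-1}}\ x_N'\mathcal P(\xi_N)x_N+\sum_{k=0}^{N-1}\big(x_k'Qx_k+u_k'Ru_k\big),\tag{2}$$

subject to the prediction model

$$x_{k+1}=A(\xi_k)x_k+Bu_k.\tag{3}$$

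**Definition 1.** The pair $(N,\mathcal P)$, $N\ge1$, is an *ISS design* on $\Omega$ if there are $\alpha,\gamma>0$ such that

$$V_{\xi_1\dots\xi_{N+1}}\big(A(\bar\xi)x+Bu_0^*\big)-V_{\xi_0\dots\xi_N}(x)\le-\alpha\|x\|^2+\gamma\|\bar\xi-\xi_0\|_1\|x\|^2\tag{4}$$

for all $x$, all $\xi_0,\dots,\xi_{N+1}\in\Omega$ and all $\bar\xi\in\Xi$.

On bounded sets, (4) gives the ISS Lyapunov inequality of [1, Theorem 1], up to constants.

For a word $w=(\xi_0,\dots,\xi_{T-1})$ of length $|w|=T$, write the solution of (3) as $x_T=\Phi_wx_0+\Gamma_wU$, where $U$ stacks the inputs. Let

$$\sigma(w)=\max_{\|x_0\|\le1}\min_U\|x_T\|=\min_F\|\Phi_w+\Gamma_wF\|=\max_{\|p\|\le1,\ \Gamma_w'p=0}\|\Phi_w'p\|.\tag{5}$$

All three expressions equal the norm of $\Phi_w$ followed by the orthogonal projection onto $\ker\Gamma_w'$. By the second, $\sigma$ is upper semicontinuous, so $\sigma_T=\max_{w\in\Omega^T}\sigma(w)$ is attained. By the first, $\sigma_{T_1+T_2}\le\sigma_{T_1}\sigma_{T_2}$.

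**Definition 2.** The *preview rate* is

$$\rho(\Omega)=\lim_{T\to\infty}\sigma_T^{1/T}=\inf_{T\ge1}\sigma_T^{1/T}.\tag{6}$$

The system is *deadbeat* on $\Omega$ if $\sigma_T=0$ for some $T$.

**Problem 1.** Determine (i) when an ISS design exists, (ii) which numbers occur as preview rates and whether they can be computed, and (iii) whether the required horizon can be bounded from the system data.

## III. Unconstrained IAMPC: Exact ISS Condition

We first verify that $\rho(\Omega)$ is the optimal decay rate.

**Lemma 1.** For each $r>\rho(\Omega)$ there are a constant $c$ and a controller for (3) with finite preview such that $\|x_k\|+\|u_k\|\le cr^k\|x_0\|$ for all sequences in $\Omega$. For $0<r<\rho(\Omega)$ there is none, even with infinite preview. If $A_i,B$ are rational, then $\rho(\Xi)$ is right-computable.

*Proof.* Choose $T$ with $\sigma_T<r^T$. Each $w\in\Omega^T$ has a gain $F$ with $\|\Phi_w+\Gamma_wF\|<r^T$, and the same gain works near $w$. By compactness, finitely many gains suffice. Apply them on consecutive blocks of length $T$. Conversely, the decay bound implies $\sigma_T\le cr^T$ for all $T$.

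For rational data and rational $r>0$, the statement $\sigma_T<r^T$ on $\Xi$ is a first-order sentence over the reals, hence decidable [20]. Running through all pairs $(T,r)$ enumerates the rationals above $\rho(\Xi)$. ∎

The next proof is the usual long-horizon argument of MPC [21].

**Theorem 1.** Let Assumption 1 hold and $Q,R>0$. The following are equivalent:

1. $\rho(\Omega)<1$.
2. For every choice of $P_i>0$, all sufficiently large $N$ give an ISS design on $\Omega$.
3. An ISS design on $\Omega$ exists.

*Proof.* Assume 1. By Lemma 1, $V(x)\le c\|x\|^2$ with one constant for all horizons and all words. Let $q>0$ be a lower bound on the eigenvalues of $Q$ and of the $P_i$. The cost-to-go $J_k$ along an optimal prediction from $x$ satisfies

$$q\|x_k\|^2\le J_k\le c\|x_k\|^2,\qquad J_{k+1}\le J_k-q\|x_k\|^2.$$

Hence $\|x_k\|^2\le(c/q)(1-q/c)^k\|x\|^2$. Shifting the optimal inputs and appending zero gives

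$$V_{\xi_1\dots\xi_{N+1}}(x_1)-V_{\xi_0\dots\xi_N}(x)\le-q\|x\|^2+c_1\|x_N\|^2,$$

with $c_1$ independent of $N$. For large $N$ the right side is at most $-q\|x\|^2/2$.

The true successor is $x_1+\varepsilon$, where $\|\varepsilon\|\le\max_i\|A_i\|\,\|\bar\xi-\xi_0\|_1\|x\|$. Since $V$ is a quadratic form of norm at most $c$, this adds at most $c\|\varepsilon\|(2\|x_1\|+\|\varepsilon\|)$. With $\|\bar\xi-\xi_0\|_1\le2$ we obtain (4). This proves 2, which implies 3.

Assume 3 and take $\bar\xi=\xi_0$ in (4). For fixed $N$, the value function lies uniformly between two positive multiples of $\|x\|^2$. So the MPC law makes (3) uniformly exponentially stable, and 1 follows from Lemma 1. ∎

## IV. Finite Estimate Sets: Periodic Formula

Let $\varrho(w)$ be the largest modulus of an uncontrollable eigenvalue of the pair $(\Phi_w,\Gamma_w)$, with $\varrho(w)=0$ if there is none.

**Theorem 2.** If $\Omega$ is finite, then

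$$\rho(\Omega)=\sup_w\varrho(w)^{1/|w|},\tag{7}$$

where $w$ ranges over the nonempty words in $\Omega$. If in addition $A_i$, $B$ and $\Omega$ are rational, an algorithm computes $\rho(\Omega)$ from them to any given accuracy.

*Proof.* Let $\Phi_w'p=\lambda p$ and $\Gamma_w'p=0$, with $p\in\mathbb C^n$ nonzero. When $w$ is repeated, $p'x_{j|w|}=\lambda^jp'x_0$ for all inputs. This proves "$\ge$". For the converse, assume $\rho(\Omega)>0$ and let $r$ exceed the supremum.

*Step 1: a growing adjoint trajectory.* We apply Result 1 to

$$\mathcal K=\{(\eta,p)\in\Omega\times\mathbb R^n:\ \|p\|=1,\ B'p=0\},\qquad f=\log\|A(\eta)'p\|,$$

with the relation $A(\eta_k)'p_k=\|A(\eta_k)'p_k\|\,p_{k+1}$. Take a word and a vector attaining $\sigma_T$ in the last expression of (5). Reading the word backward gives an allowed sequence on which $f$ sums to $\log\sigma_T\ge T\log\rho(\Omega)$. We obtain an ergodic measure under which the limiting average of $f$ is at least $\log\rho(\Omega)$.

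*Step 2: a recurrent subspace.* For an infinite allowed sequence, let

$$S_k=\{p:\ B'A(\eta_{j-1})'\cdots A(\eta_k)'p=0\ \text{ for all } j\ge k\}.$$

Then $p_k\in S_k$ and $A(\eta_k)'S_k\subseteq S_{k+1}$. A decreasing chain of subspaces stabilizes, so $S_k$ is defined by a finite word. Since $\Omega$ is finite, $S_0$ takes countably many values, and some value $S$ has positive probability.

By the ergodic theorem we can fix a sequence with the growth of Step 1 for which $S_k=S$ at times $0=k_0<k_1<\cdots$, with $k_j/j$ convergent. In particular, $\max_{j\le J}(k_j-k_{j-1})=o(J)$. Let

$$M_j=r^{-(k_j-k_{j-1})}A(\eta_{k_j-1})'\cdots A(\eta_{k_{j-1}})'\big|_S .$$

Every product of these maps, in any order, equals $r^{-|w|}\Phi_w'|_S$ for a word with $\Gamma_w'S=0$. By the choice of $r$, its spectral radius is at most one.

*Step 3: subexponential growth.* Over $\mathbb C$, put the semigroup generated by the $M_j$ in block upper triangular form with irreducible diagonal blocks. Each diagonal block is a bounded semigroup. This is clear for size one. For size $m\ge2$, Burnside's theorem [22] says that the block contains a basis $G_1,\dots,G_{m^2}$ of the matrix algebra, and each of its elements $G$ satisfies $|\operatorname{tr}(GG_i)|\le m$.

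Split each $M_j$ into its block diagonal and strictly upper parts, and expand $M_J\cdots M_1$. A nonzero term has fewer than $n$ strictly upper factors, each of norm at most $e^{o(J)}$. There are polynomially many such terms, so $\|M_J\cdots M_1\|\le e^{o(J)}$. Applying this product to $p_0$ shows that the limiting average of $f$ is at most $\log r$. Hence $\rho(\Omega)\le r$, which proves (7).

For rational data, (6) and (7) give computable upper and lower bounds converging to $\rho(\Omega)$. ∎

For $B=0$, (7) is the formula of [9]. Finiteness of $\Omega$ entered the proof of (7) only in Step 2.

## V. Polytopic Estimate Sets: Complete Characterization

We construct a map whose infinite orbits certify a bound on a conserved number $\zeta$. We then encode these orbits by one multi-affine equation in a scalar sequence. Finally, that polynomial becomes the input gain of a mode whose growth rate is set by $\zeta$.

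### A. A map that restarts a computation

Fix an alphabet $\{0,\dots,\beta-1\}$ large enough for all the letters below. For a letter $\mathsf a$ and $X\in[0,1]$, write $\mathsf aX=(2\mathsf a+X)/(2\beta)$, and extend this to words by iteration. These maps are injective and have disjoint ranges. Thus $X$ acts as a stack, and $\mathsf aX$ is that stack with $\mathsf a$ pushed on top.

Fix a deterministic universal two-stack machine that may print $0$, $1$ or "?" at each step. Started in state $\mathsf q_0$ with stacks $\pi\bot$ and $\bot$, it runs the program $\pi$ and never removes the markers $\bot$. An instruction $\mathsf i$ applies in a state $\mathsf q$ with top letters $\mathsf a_1,\mathsf a_2$. It replaces them by words $\mathsf v_1,\mathsf v_2$ and moves to a state $\mathsf q^+$.

On points $z=(S_0,S_1,S_2,h,\zeta)\in[0,1]^5$ define

$$\begin{aligned}
\iota(S_0,S_1,S_2,h,\zeta)&=(\mathsf q_0S_0,\ \pi\bot S_1,\ \bot S_2,\ h,\ \zeta),\\
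\psi(\mathsf qS_0,\mathsf a_1S_1,\mathsf a_2S_2,h,\zeta)&=(\mathsf q^+\mathsf iS_0,\ \mathsf v_1S_1,\ \mathsf v_2S_2,\ h^+,\ \zeta).
\end{aligned}$$

Here $h^+=(b+h)/2$ if $\mathsf i$ prints the bit $b$, and $h^+=h$ otherwise. The map $\psi$ is undefined if no instruction applies, or if $\mathsf i$ prints "?" and $\zeta>h$. Both maps are injective, $\psi$ because it records $\mathsf i$. From any point $\iota z$, the iterates of $\psi$ follow the run of $\pi$ until it halts or a test fails.

Call $\zeta$ *accepted* if $\psi^k\iota z$ is defined for all $k$ and all $z$ with last coordinate $\zeta$. Call it *rejected* if, for some $k$, it is defined for no such $z$. We use two kinds of program.

- **(P1)** Simulate a given Turing machine without printing. If it halts, every $\zeta$ is rejected. Otherwise every $\zeta$ is accepted.
- **(P2)** For a right-computable $\zeta^*\in(0,1)$, compute dyadic numbers $a_i2^{-k_i}\in[\zeta^*,1)$ tending to $\zeta^*$, with $k_i\ge i$. For each $i$, print the $k_i$ bits of $a_i$, least significant first, and then "?". At that test, $a_i\le2^{k_i}h\le a_i+1$. So every $\zeta\le\zeta^*$ is accepted and every $\zeta>\zeta^*$ is rejected.

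An arbitrary orbit of $\psi$ need not start at a point $\iota z$. To force proper starts, add a mode in $\{1,2,3\}$, two stacks, and letters $\mathsf e,\mathsf r_2,\mathsf r_3$. With $j\in\{2,3\}$, the rules are

$$\begin{aligned}
\text{R1:}&& (1,\ \mathsf eX,\ Y,\ z)&\to(1,\ Y,\ \mathsf r_2\mathsf eX,\ \iota z),\\
\text{R2:}&& (2,\ \mathsf eX,\ Y,\ z)&\to(1,\ X,\ \mathsf eY,\ \psi z),\\
\text{R3:}&& (1,\ \mathsf r_jX,\ Y,\ z)&\to(3,\ \mathsf r_jX,\ Y,\ z),\\
\text{R4:}&& (3,\ X,\ \mathsf eY,\ \psi z)&\to(1,\ Y,\ \mathsf r_3\mathsf eX,\ \iota z),\\
\text{R5:}&& (3,\ Y,\ \mathsf r_j\mathsf eX,\ \iota z)&\to(j,\ \mathsf eX,\ Y,\ z).
\end{aligned}\tag{8}$$

They define a partial map on $\{1,2,3\}\times[0,1]^7$ that preserves $\zeta$.

**Lemma 2.** Every accepted $\zeta$ occurs on an infinite orbit of (8). Every infinite orbit contains infinitely many distinct points, and its $\zeta$ is not rejected.

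*Proof.* Let $|X|\le\infty$ be the number of leading letters $\mathsf e$ of $X$. A *call* is an application of R1 or R4. It leads to a point $(1,Y,\mathsf r_j\mathsf eX,\iota z)$, and its *size* is $c=|Y|$. For finite $i\le c$, write $Y=\mathsf e^iY_i$ and

$$s_i^\mu=(\mu,\ Y_i,\ \mathsf e^i\mathsf r_j\mathsf eX,\ \psi^i\iota z).$$

By induction on finite $c$, the orbit then proceeds as follows unless it stops:

$$s_0^1\Rightarrow s_0^2\to s_1^1\Rightarrow s_1^2\to\cdots\to s_c^1\to s_c^3\Rightarrow s_{c-1}^3\Rightarrow\cdots\Rightarrow s_0^3\to(j,\mathsf eX,Y,z).\tag{9}$$

The last step is the *return* of the call. A double arrow ending at index $i$ is a nested call of size $i<c$, run up to its return. For $c=\infty$, the first half of (9) continues indefinitely.

The orbit can stop only where $\psi$ is undefined, or at $s_c^1$ if $Y_c$ begins with neither $\mathsf r_2$ nor $\mathsf r_3$. The latter never happens in a nested call. So for accepted $\zeta$, the point $s_0^1$ with $Y=\mathsf eY$ has an infinite orbit.

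Now take any infinite orbit, and suppose all its calls have size less than some integer $k$. Every call then returns, and we count an outermost call with its return as one move. Record a point $(\mu,X,Y,z)$ as $(\mu,a,c)=(\mu,|X|,|Y|)$. The possible moves are

$$\begin{aligned}
(1,a,c)&\to(2,a,c), &&c<k,\\
(2,a+1,c)&\to(1,a,c+1),\\
(1,0,c)&\to(3,0,c),\\
(3,a,c+1)&\to(3,a+1,c), &&c<k,\\
(3,a,0)&\to(j,\tilde a,a), &&\tilde a\ge1.
\end{aligned}$$

From a point with $c>k$ at most two moves are possible, so $c\le k$ throughout. The first four moves cannot continue forever: modes 1 and 2 raise $c$, mode 3 lowers it, and only the fifth move leaves mode 3. So the fifth move occurs infinitely often.

Just before each occurrence, $a+c=a\le k$. But the fifth move strictly increases $a+c$, and the others preserve it. This is a contradiction.

Hence, for every $k$, the orbit contains a call of size at least $k$. By (9) it visits the distinct points $s_0^1,\dots,s_k^1$, and $\psi^k\iota z$ is defined. ∎

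### B. Reduction to one multi-affine equation

Specialize each rule of (8) to one instruction and one value of $j$. It then states that the old and new points are given rational affine functions of seven variables in $[0,1]$. A test $\zeta\le h$ becomes the equation $h=\zeta+\nu$ in an eighth variable $\nu\in[0,1]$.

Append these eight variables to the point and divide the mode by three, obtaining $s\in[0,1]^{16}$. Let $G(s,s^+)$ be the product, over the specialized rules, of the sums of squared residuals. Infinite sequences with $G(s^i,s^{i+1})=0$ describe exactly the infinite orbits. The degree $\delta$ of $G$ does not depend on $\pi$.

Next, encode $s$ by $Z\in[0,1]^d$, with $d=32\delta+1$. Its entries are:

- $\delta$ copies of each coordinate of $s$;
- for each such copy $a$, a partner $b\in[0,1]$ with $(1+a)(1+b)=2$;
- one further copy of $\zeta$.

In $G$, replace each power of a variable by a product of distinct copies. Together with the copy and partner equations, this gives at most $d$ multi-affine equations. Padding with zeros, we write them as $E_j(Z,Z^+)=0$, $j=1,\dots,d$.

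Call $Z^0,Z^1,\ldots\in[0,1]^d$ a *solution* if all consecutive pairs satisfy these equations. Solutions are exactly the encodings of infinite orbits.

The *frame* of $Z$ is the word

$$(1,1,0,[Z]_1,0,[Z]_2,\dots,0,[Z]_d,0)$$

of length $\tau=2d+3$. On a solution, the entries $\theta$ of each frame satisfy

$$\prod(1+\theta)=\kappa(1+\zeta),\qquad\kappa=2^{16\delta+2}.\tag{10}$$

For any sequence $\theta_0,\theta_1,\ldots\in[0,1]$, let $Z_t=(\theta_{t+3},\theta_{t+5},\dots,\theta_{t+2d+1})$ and

$$\begin{aligned}
\chi_t&=\theta_t\theta_{t+1}\prod_{j=1}^{d+1}(1-\theta_{t+2j}),\\
D_t&=\chi_t(1-\chi_{t+\tau})+\prod_{j=0}^{\tau-1}\big(1-\chi_{t+j(\tau+1)}\big),\\
H_t&=\sum_{j=1}^d\chi_{t+j}\,E_j(Z_{t+j},Z_{t+j+\tau}),\\
g_t&=D_t+H_{t+1}-H_t.
\end{aligned}\tag{11}$$

The factors of each product involve disjoint variables. Hence $g_t=g(\theta_t,\dots,\theta_{t+L-1})$ for a rational multi-affine polynomial $g$, with $L=\tau^2+\tau$. Also $0\le\chi_t\le1$, and $\chi_t=1$ exactly when a frame starts at $t$. Call a sequence *silent* if $g_t=0$ for all $t$.

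**Lemma 3.** The concatenated frames of a solution form a silent sequence. Conversely, under any shift-invariant probability measure on silent sequences, almost every sequence is such a concatenation after a finite prefix.

*Proof.* In a concatenation of frames, $\theta_t\theta_{t+1}=0$ unless a frame starts at $t$. So $\chi_t$ is the indicator of the frame starts. The numbers $j(\tau+1)$ cover all residues modulo $\tau$, so $D_t=0$. For a solution, also $H_t=0$.

Conversely, invariance gives $\int D_t=\int g_t=0$. Since $D_t\ge0$, almost surely $D_t=0$ for all $t$, and then $H_t$ is constant in $t$. The second term of $D_0$ gives an $s$ with $\chi_s=1$. The first term of $D_t$ then gives $\chi_{s+i\tau}=1$ for all $i\ge0$.

The sequence therefore consists of frames from $s$ on, and $H_s=0$. For $i\ge1$ and $1\le j\le d$ we conclude that

$$E_j(Z_{s+i\tau},Z_{s+(i+1)\tau})=H_{s+i\tau-j}=0.\qquad∎$$

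### C. The polytopic system and its rate

Let $\ell=2$, and identify $\xi=(1-\theta,\theta)$ with $\theta\in[0,1]$. For rational $\Lambda>0$, consider the single-input system

$$v_0^+=u,\qquad v_j^+=\begin{bmatrix}v_{j-1}\\ \theta v_{j-1}\end{bmatrix}\ \ (1\le j\le L),\qquad y^+=\Lambda(1+\theta)y+b'v_L,\tag{12}$$

with $v_j\in\mathbb R^{2^j}$ and $y\in\mathbb R$. It has the form (3). Its dimension $n=2^{L+1}$ is independent of $\pi$ and $\Lambda$.

The entries of $v_L(t+L)$ are $v_0(t)$ times the $2^L$ multi-affine monomials in $\theta_t,\dots,\theta_{t+L-1}$. Taking $b$ to be the coefficient vector of $g$ gives

$$y(t+L+1)=\Lambda(1+\theta_{t+L})\,y(t+L)+g_t\,u(t-1),\qquad t\ge1.\tag{13}$$

**Lemma 4.** Let $w=(\theta_0,\dots,\theta_{T-1})$, $T\ge L+2$, and $\Pi(w)=\prod_{t<T}\Lambda(1+\theta_t)$. If $g_t\ne0$ for some $1\le t\le T-L-1$, then $\sigma(w)=0$. Otherwise $\Pi(w)\le\sigma(w)\le C\,\Pi(w)$, with $C$ independent of $w$ and $T$.

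*Proof.* In the first case, choose $u(t-1)$ in (13) so that $y(t+L+1)=0$, and set all other inputs to zero. At time $t+L+1$ all the $v_j$ vanish as well.

In the second case, $y(T)$ does not depend on the inputs. The initial state $y=1$, $v=0$ gives the lower bound. With zero input, $v$ vanishes from time $L+1$ on, which gives the upper bound. ∎

Let $\mathcal F$ be the class of rational systems $(A_1,A_2,B)$ with one input and this fixed dimension $n$.

**Theorem 3.**

(a) The values of $\rho(\Xi)$ on $\mathcal F$ are exactly the nonnegative right-computable numbers.

(b) From a Turing machine and a rational $\Lambda>0$, one can compute a system in $\mathcal F$ that is deadbeat on $\Xi$ if the machine halts, and has $\rho(\Xi)\ge\Lambda$ otherwise.

In both parts, the systems can be chosen deadbeat on every finite $\Omega\subset\Xi$.

*Proof.* Consider (12), and let $\varphi(\zeta)=\Lambda\,(\kappa(1+\zeta))^{1/\tau}$.

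If $\zeta$ is accepted, Lemmas 2 and 3 give a silent sequence of frames with that $\zeta$. By Lemma 4 and (10),

$$\rho(\Xi)\ge\varphi(\zeta)\quad\text{for every accepted }\zeta.\tag{14}$$

Suppose now that the system is not deadbeat on a compact $\Omega$. For every $T\ge L+2$, a word attaining $\sigma_T$ falls in the second case of Lemma 4. In particular, $\rho(\Omega)\ge\Lambda>0$. Delete its first and last letters. Then $g$ vanishes on all its blocks of length $L$, and $f=\log(\Lambda(1+\theta))$ sums to at least $T\log\rho(\Omega)-O(1)$.

By Result 1 and Lemma 3, some sequence in $\Omega$ encodes an infinite orbit and has a limiting $f$-average of at least $\log\rho(\Omega)$. By (10), that average equals $\log\varphi(\zeta)$. The coordinates of the orbit are entries of the sequence. So Lemma 2 shows that $\Omega$ is infinite and that

$$\rho(\Omega)\le\varphi(\zeta)\quad\text{for some }\zeta\text{ that is not rejected}.\tag{15}$$

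In particular, (12) is deadbeat on every finite $\Omega$.

For (b), use (P1). If the machine halts, (15) is impossible, so the system is deadbeat on $\Xi$. Otherwise (14) applies.

For (a), every rate is right-computable by Lemma 1, and $A_1=A_2=0$ has rate zero. Given a right-computable $r>0$, choose a rational $\Lambda$ with $\varphi(0)<r<\varphi(1)$. Then

$$\zeta^*=(r/\Lambda)^\tau/\kappa-1$$

lies in $(0,1)$ and is right-computable. With (P2), inequalities (14) and (15) give $\rho(\Xi)=\varphi(\zeta^*)=r$. ∎

For instance, let $K\subset\{1,2,\dots\}$ be the halting set. Some system in $\mathcal F$ has the uncomputable rate $1-\sum_{i\in K}2^{-i}$, and by Theorem 1 it admits an ISS design.

Theorems 1–3 answer parts (i) and (ii) of Problem 1. Part (iii) has a negative answer even at rate zero.

**Corollary 1.** There is no computable function $\bar N$, defined on all of $\mathcal F$, such that every system that is deadbeat on $\Xi$ has an ISS design on $\Xi$ with $N\le\bar N$. This holds even if $Q,R,P_1,P_2>0$ may be chosen freely.

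*Proof.* For each $N$, the existence of weights and constants satisfying (4) is a first-order sentence over the reals, hence decidable [20]. Take the system of Theorem 3(b) with $\Lambda=2$, and test all $N\le\bar N$. By Theorem 1, some test would succeed exactly when the machine halts. ∎

The dual statement involves no preview.

**Corollary 2.** Consider $p^+=A(\xi)'p$ with output $B'p$ and measured $\xi\in\Xi$, where $(A_1,A_2,B)\in\mathcal F$. No algorithm distinguishes the following two cases:

1. For some $T$, the last $T$ outputs and parameters always determine the current state.
2. Some exponentially divergent trajectory has zero output.

*Proof.* Use Theorem 3(b) with $\Lambda=2$. If $\sigma_T=0$, then $\ker\Gamma_w'\subseteq\ker\Phi_w'$ for all $w\in\Xi^T$ by (5), which is case 1. If $\rho(\Xi)\ge2$, Step 1 in the proof of Theorem 2 gives case 2. ∎

Consequently, certificates such as those of [8] cannot be extended to a sound, algorithmically checkable family that covers every undetectable polytopic system. Searching that family would enumerate the non-halting machines.

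### D. Comments on the choice of estimator

These results concern a guarantee for all estimators. They do not say that a particular estimator fails on a particular constant plant. If the estimates are restricted to a closed shift-invariant set of sequences, we can restrict the words in (4) and (6) accordingly, and Theorem 1 keeps its proof.

Filtering does not remove the obstruction. Suppose, as in the simulations of [1], that

$$\theta_{t+1}=(1-\varsigma)\theta_t+\varsigma\omega_t,$$

where $\varsigma\in(0,1)$ is a fixed rational, and let the raw estimates $\omega_t\in[0,1]$ be arbitrary. The gain $g(\omega_t,\omega_{t+2},\dots,\omega_{t+2L-2})$ is multi-affine in $\theta_t,\dots,\theta_{t+2L-1}$. So (12) realizes it with a chain of length $2L$.

Use (P1). If the machine halts, silent words have bounded length, and the new system is deadbeat. Otherwise, repeating each term of a silent sequence twice gives raw estimates on which the gain vanishes. Thus Theorem 3(b) persists, in a larger fixed dimension.

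Holding the estimate does remove the obstruction when every frozen pair $(A(\xi),B)$ is controllable. If each estimate is held for at least $n$ steps, every word of length $2n$ contains $n$ equal consecutive letters. Then $\sigma_{2n}=0$, and all long horizons give ISS designs.

## VI. Examples

The first example shows that preview goes beyond the LMI. Let

$$[x]_1^+=a[x]_1+[x]_2,\qquad[x]_2^+=u,\qquad a\in[-2,2].$$

At any state, one of $a=\pm2$ at least doubles $|[x]_1|$. Hence no law without preview is stabilizing, and the LMI of [1] is infeasible. However, the inputs $u_0=-a_1(a_0[x]_1+[x]_2)$ and $u_1=0$ reach the origin in two steps. So $\rho(\Xi)=0$, and by Theorem 1 every positive definite terminal weight gives an ISS design for large $N$.

The second example shows the mechanism of (12) in dimension four. For $a\in[-1,1]$, let

$$v_0^+=u,\qquad v_1^+=v_0,\qquad v_2^+=av_0,\qquad y^+=2y+v_1+4av_2 .$$

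The input reaches $y$ with gain $1+4a_ta_{t+1}$. This gain never vanishes on vertex sequences or on constant sequences, but it is identically zero for $a_t=(-1)^t/2$. As in Lemma 4, the rate is $0$ on the vertices and $2$ on the segment.

## VII. Conclusions and Future Work

For unconstrained IAMPC, the preview rate determines whether an estimator-independent ISS design exists. With rational data, it is computable from periodic sequences when the estimate set is finite. On a segment it can be any nonnegative right-computable number while vanishing on all finite subsets.

The dimension in Theorem 3 is very large, and we have not tried to reduce it. The smallest dimension with an uncomputable rate remains to be found. It is also open whether the rate is computable under structural restrictions, such as $A_2-A_1$ having rank one.
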